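# Two Constant Acceleration Inputs under $L_2$ Constraints Match Every Path of the Inscribed $L_\infty$ Box, and of No Larger Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baez et al. steer a particle under $L_2$ bounds on velocity and acceleration with at most two constant thrusts. They assert that this is never slower than planning with the inscribed $L_\infty$ bounds. This paper proves the assertion in every dimension and determines how far it extends.

Replace the box by a convex set $K$ in the Euclidean ball, with the origin in its interior, scaled to bound both velocity and acceleration. If $K$ strictly contains the box, two thrusts can be slower by an unbounded factor. For the largest $L_p$ ball that fits, in dimension at least two, the assertion holds exactly when $p=1$ or $p=\infty$. For inscribed polygons, it holds exactly for triangles and rectangles. Without velocity bounds, it holds for an inscribed polytope exactly when the vertices determine no obtuse angle. Finally, for per-axis limits that exhaust both $L_2$ bounds, it holds exactly when all axes have the same ratio of velocity limit to acceleration limit.

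## I. Introduction and Related Work

This paper asks which planners can be outperformed with only two constant thrusts. Baez, Zhao, Abdurahiman, Navkar and Becker [1] compute minimum-time planar paths of this kind under Euclidean bounds. Their Section V states that these paths are never slower than paths planned under the inscribed $L_\infty$ bounds. The statement is supported by plots but is not proved.

It does not follow from the fact that the square lies in the disk. An $L_\infty$ path switches each axis at its own times, so it generally uses more than two acceleration vectors. Indeed, the same statement turns out to be false for every larger convex subset of the disk.

Time-optimal planning under per-axis limits is well developed. Kröger and Wahl [2] and LaValle, Sakcak and LaValle [3] synchronize the axes, and they account for gaps in the set of feasible arrival times. Our lower bound uses such a gap to turn a small deficit into a long delay. Teissing et al. [4] search iteratively for a good division of a Euclidean thrust limit among the axes. Richards and How [5] approximate Euclidean limits by polygons. Carozza, Johnson and Morgan [6] describe the unrestricted optimum under an acceleration bound, in which the thrust generally turns continuously. To our knowledge, no earlier work proves a comparison of two-thrust paths with box or polytope planners.

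The answer is related to a question of Erdős. We use its solution by Danzer and Grünbaum [7]: *a subset of $\mathbb R^d$ that determines no obtuse angle has at most $2^d$ points, with equality only for the vertices of a rectangular box.* The triangle inequalities and box embeddings used below are standard in the theory of cut metrics [8].

### A. Problem statement

A particle in $\mathbb R^d$ has position $p$, velocity $v=\dot p$ and measurable input $u=\dot v$. It must move from $(p_0,v_0)$ to $(p_G,v_G)$. Choose units in which both Euclidean bounds equal 1. Write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball.

A *two-thrust path* has $u(t),v(t)\in B$, and its input is constant on each of two disjoint intervals and zero elsewhere. Let $T_2$ be the least duration of such a path. When finite, it is attained, by compactness.

Throughout, $K\subseteq B$ is compact and convex, with the origin in its interior. A *$K$-path* has $u(t),v(t)\in K$ and may change its input arbitrarily often. For $v_0,v_G\in K$, let $T_K$ be the infimum of the durations of $K$-paths. The $L_\infty$ planner in [1] has $K=[-1/\sqrt2,1/\sqrt2]^2$.

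We say that $K$ is **dominated** if $T_2\le T_K$ for all boundary conditions, and that $K$ has an **unbounded gap** if $\sup T_2/T_K=\infty$. The phrase *without velocity bounds* means that the constraints on $v$ are dropped for both kinds of path. One path *matches* another if they have the same end states and the same duration.

A polytope is *inscribed* if its vertices are unit vectors. An inscribed polytope is *box-like* if its vertex set is congruent to a set of vertices of a rectangular box, possibly of higher dimension. Finally, put

$$
\Delta(x,y,z)=1+x\cdot z-y\cdot(x+z)=1-|y|^2+(x-y)\cdot(z-y). \tag{1}
$$

For a unit vector $y$, this is negative exactly when the angle $xyz$ is obtuse.

### B. Results

**Theorem 1.** *If $K$ is box-like, every $K$-path is matched by a two-thrust path consisting of a full thrust, a coast and a full thrust. The fastest path of this form either has no coast or coasts at speed 1.*

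These are the two forms computed in [1]. The assertion of [1] therefore holds for the exact optimum over those forms.

**Theorem 2.** *Suppose $E\subseteq B$ and $\Delta\ge0$ on $E^3$. Without velocity bounds, every path with inputs in the closed convex hull of $E$ is matched by a path with two constant inputs in $B$ and no coast.*

**Theorem 3.** *Suppose $K$ contains unit vectors $x,z$ and a point $y$ with $\Delta(x,y,z)<0$. Then the following hold, with or without velocity bounds.*

1. *Some boundary conditions with $v_G=0$ have $T_2>T_K$.*
2. *There is $c>0$ such that, for all small $\varepsilon>0$, some boundary conditions have $0<T_K\le2\varepsilon$ and $T_2\ge c$.*

**Corollary 4.** *Let $d\ge2$.*

1. *Every inscribed box is dominated. Every $K$ that strictly contains an inscribed box has an unbounded gap.*
2. *The largest $L_p$ ball in $B$ is dominated for $p\in\{1,\infty\}$, and has an unbounded gap for $1<p<\infty$.*
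3. *An inscribed polygon $K\subset\mathbb R^2$ is dominated if it is a triangle or a rectangle, and has an unbounded gap otherwise.*
4. *Without velocity bounds, an inscribed polytope $K$ is dominated if its vertices determine no obtuse angle, and has an unbounded gap otherwise. The same holds with velocity bounds if $d=2$, or if $d=3$ and $K=-K$.*
5. *Every inscribed polytope $K$ with at least $2^d$ vertices, other than a box, has an unbounded gap.*

It also matters that the velocity and acceleration boxes have the same shape.

**Theorem 5.** *Let $a,b$ be unit vectors with positive entries. Two thrusts are never slower than the optimum under $|u_j|\le a_j$, $|v_j|\le b_j$ if and only if $a=b$.*

### C. An inequality in 1D

Fix a path of duration $T>0$, and split $T=t_1+t_c+t_2$ into nonnegative parts. Consider the velocity profile that moves linearly from $v_0$ to $w$ in time $t_1$, stays at $w$ for time $t_c$, and moves linearly to $v_G$ in time $t_2$. It has the same displacement as the given path exactly when

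$$
w=\frac{2\int_0^T v\,dt-t_1v_0-t_2v_G}{T+t_c}. \tag{2}
$$

This profile may violate the bounds. The next lemma says that it satisfies a weighted sum of them, however the times are chosen. The weights depend only on the times, so the inequality can be added over different axes.

**Lemma 6.** *Let $\alpha,\beta>0$ and $D(t,s)=(\alpha t-s)(s+\beta t)$. If a scalar path has $v,\dot v\in[-\beta,\alpha]$, then for every split of $T$,*

$$
F:=D(t_1,w-v_0)+D(t_2,v_G-w)+2t_cD(1,w)\ge0.
$$

*Proof.* Scaling $v,\alpha,\beta$ together, assume $\alpha+\beta=1$. For fixed end velocities and times, $F$ is a concave function of $\int v$. The velocity lies between

$$
\max\{-\beta,\ v_0-\beta t,\ v_G-\alpha(T-t)\}
\quad\text{and}\quad
\min\{\alpha,\ v_0+\alpha t,\ v_G+\beta(T-t)\}.
$$

Both envelopes are admissible and have the same end values as $v$, so it suffices to treat them. Negating $v$ and exchanging $\alpha$ with $\beta$ preserves $F$. We may therefore take $v$ to be the upper envelope.

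This envelope rises for a time $s_1$ to its maximum $h$, possibly stays there, and falls for a time $s_2$. Put

$$
H=h+\beta,\qquad r_1=h-v_0=\alpha s_1,\qquad r_2=h-v_G=\beta s_2 .
$$

Then $0<H\le1$ and $0\le r_i\le H$. Let $e=h-w$ and $\delta_i=s_i-t_i$. Since $2\int v=2hT-r_1s_1-r_2s_2$, equation (2) becomes

$$
(T+t_c)e=r_1\delta_1+r_2\delta_2. \tag{3}
$$

The terms of $F$ satisfy

$$
\begin{aligned}
D(t_1,w-v_0)&=t_1(e-\alpha\delta_1)-(e-\alpha\delta_1)^2,\\
D(t_2,v_G-w)&=t_2(e-\beta\delta_2)-(e-\beta\delta_2)^2,\\
D(1,w)&=(1-H+e)(H-e)\ \ge\ e-e^2/H.
\end{aligned}
$$

The two sides of the last inequality differ by $(1-H)(H-e)^2/H$. Adding and using (3) gives

$$
F\ge\alpha\delta_1^2+\beta\delta_2^2-(e-\alpha\delta_1)^2-(e-\beta\delta_2)^2-2t_ce^2/H.
$$

Set $g_1=\alpha(\beta\delta_1+e)$ and $g_2=\beta(\alpha\delta_2+e)$. Completing squares yields

$$
\alpha\beta F\ge g_1^2+g_2^2-(1+2\alpha\beta t_c/H)\,e^2. \tag{4}
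$$

If $r_1=r_2=0$, then $e=0$ by (3) and we are done. Otherwise, (3) gives

$$
r_1g_1+r_2g_2=e\,\bigl[r_1+r_2+\alpha\beta(T+t_c-s_1-s_2)\bigr].
$$

Use the Cauchy–Schwarz inequality with $s_1+s_2\le T$, and then $r_i\ge r_i^2/H$:

$$
\begin{aligned}
(r_1^2+r_2^2)(g_1^2+g_2^2)&\ge e^2\bigl[(r_1+r_2)^2+2\alpha\beta t_c(r_1+r_2)\bigr]\\
&\ge e^2(r_1^2+r_2^2)(1+2\alpha\beta t_c/H).
\end{aligned}
$$

So the right side of (4) is nonnegative. ∎

## II. Matching a Path with Velocity Bounds

This section proves Theorem 1. We first add Lemma 6 over the axes of the box, and then choose the switching times.

### A. Simplifying the problem

Let $E$ be the vertex set of $K$. Its congruence into the vertices of a box extends to an affine isometric embedding of $\mathbb R^d$. Take coordinates along the axes of the box, with the image of $0$ as origin. This gives linear functions $f_j$ with $\sum_j f_j(x)^2=|x|^2$, each taking at most two values on $E$.

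Discard the zero functions. Since $0$ is interior to $K$, each remaining $f_j$ takes the values $\alpha_j>0$ and $-\beta_j<0$ on $E$. Let $D_j$ be the corresponding function in Lemma 6. Then

$$
\sum_jD_j(t,f_j(x))=t^2-|x|^2. \tag{5}
$$

Indeed, at $t=1$ the difference of the two sides is affine in $x$ and vanishes on $E$, so it vanishes everywhere. Other values of $t$ follow by homogeneity and continuity.

Along a $K$-path, $f_j(v)$ and its derivative lie in $[-\beta_j,\alpha_j]$. Formula (2) is linear in $v$. Lemma 6 and (5) therefore give, for every split of $T$,

$$
|w-v_0|^2+|w-v_G|^2+2t_c|w|^2\le t_1^2+t_2^2+2t_c. \tag{6}
$$

### B. Choosing the switching times

By (2), $w$ is continuous on the triangle $S=\{t_1,t_2\ge0,\ t_1+t_2\le T\}$. Fix $0<\lambda<1$ and put

$$
\rho_1=\lambda|w-v_0|,\qquad \rho_2=\lambda|w-v_G|.
$$

The continuous map

$$
(t_1,t_2)\longmapsto \frac{T}{\max\{T,\rho_1+\rho_2\}}\,(\rho_1,\rho_2)
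$$

sends $S$ into itself, so it has a fixed point by Brouwer's theorem.

Suppose $t_c=0$ at that point. Then $\rho_i\ge t_i$, whereas (6) gives $\rho_1^2+\rho_2^2\le\lambda^2(t_1^2+t_2^2)$. This is impossible, so $t_c>0$ and hence $\rho_i=t_i$. In particular $|w-v_0|\ge t_1$ and $|w-v_G|\ge t_2$, and (6) forces $|w|\le1$.

Let $\lambda\to1$ and pass to a convergent subsequence of fixed points. In the limit,

$$
|w-v_0|=t_1,\qquad |w-v_G|=t_2,\qquad |w|\le1.
$$

The profile of Section I-C thus uses full thrust on both legs. Its velocity stays in $B$ by convexity, and it matches the given path.

### C. The fastest path is bang-bang or cruises at terminal velocity

A path of this form has displacement

$$
\Psi(w,T)=Tw-\tfrac12|w-v_0|(w-v_0)-\tfrac12|w-v_G|(w-v_G).
$$

A fastest one exists by compactness. Suppose it has $t_c>0$ and $|w|<1$. The map $x\mapsto|x|x$ is $C^1$, and its derivative is symmetric with norm $2|x|$. Hence

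$$
\partial_w\Psi\succeq(T-t_1-t_2)I=t_cI.
$$

By the implicit function theorem, $T$ can be decreased slightly while keeping $\Psi$ fixed and both inequalities strict. This contradiction completes the proof of Theorem 1. ∎

## III. Matching a Path without Velocity Bounds

This section proves Theorem 2. It needs (6) only for $t_c=0$, and that case holds without any embedding in a box.

### A. The inequality with no cruising phase

Let $C$ be the closed convex hull of $E$. The function $\Delta$ is affine in each argument, so $\Delta\ge0$ on $C^3$. Applying this to $(z,y,x)$ and $(z,x,y)$ gives $|z\cdot(x-y)|\le1-x\cdot y$. Consequently,

$$
\nu\cdot(x-y)\le1-x\cdot y \tag{7}
$$

whenever $\nu\in\operatorname{conv}(C\cup-C)$ and $x,y$ lie both in $C$ or both in $-C$.

Fix $t_1+t_2=T$, and read the input outward from time $t_1$:

$$
X_1(\tau)=u(t_1-\tau),\qquad X_2(\tau)=-u(t_1+\tau),\qquad A_i=\int_0^{t_i}X_i\,d\tau.
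$$

Then $v(t_1)=v_0+A_1=v_G+A_2$. By (2), $w=v(t_1)+k$, where

$$
k=\frac1T\sum_i\int_0^{t_i}(2\tau-t_i)X_i(\tau)\,d\tau.
$$

Define

$$
\nu=\frac{A_1+A_2+k}{T}=\frac1{T^2}\sum_i\int_0^{t_i}(T+2\tau-t_i)X_i(\tau)\,d\tau.
$$

The weights are nonnegative and have total mass 1, so (7) applies to $\nu$. Therefore

$$
\begin{aligned}
2T\,\nu\cdot k&=\sum_i\iint_{[0,t_i]^2}\operatorname{sgn}(\tau-\tau')\,\nu\cdot\bigl(X_i(\tau)-X_i(\tau')\bigr)\,d\tau\,d\tau'\\
&\le\sum_i\iint_{[0,t_i]^2}\bigl(1-X_i(\tau)\cdot X_i(\tau')\bigr)\,d\tau\,d\tau'
=\sum_i\bigl(t_i^2-|A_i|^2\bigr).
\end{aligned}
$$

It follows that

$$
|w-v_0|^2+|w-v_G|^2=\sum_i|A_i|^2+2T\,\nu\cdot k\le t_1^2+t_2^2. \tag{8}
$$

### B. Choosing the switching time

By (8), the closed sets $\{t_1:|w-v_0|\le t_1\}$ and $\{t_1:|w-v_G|\le T-t_1\}$ cover $[0,T]$. Also by (8), the first contains $T$ and the second contains $0$. Since $[0,T]$ is connected, they intersect. At a common point both inputs lie in $B$, which proves Theorem 2. ∎

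## IV. Constructing Paths That Two Thrusts Cannot Match

This section proves Theorem 3. We separate one three-thrust input from all two-thrust inputs by a linear functional. Its kernel is affine in time, like the costate in Pontryagin's principle. No step uses the velocity bound on the two-thrust path.

### A. A separating functional

Put

$$
\gamma=-\Delta(x,y,z),\qquad m=\frac{x+z}2,\qquad n=\frac{z-x}2.
$$

Then $m\perp n$ and $|m|^2+|n|^2=1$. Also $0<\gamma=2m\cdot y-2|m|^2\le2|m|(1-|m|)\le\frac12$. In particular $m$ and $n$ are nonzero, so $d\ge2$. For an input $U$ on $[-1,1]$, define

$$
q(s)=m+2sn,\qquad J(U)=\int_{-1}^1q(s)\cdot U(s)\,ds.
$$

**Lemma 7.** *Every two-thrust input has $J\le2$. The inequality is strict if the total thrust time is less than 2.*

*Proof.* An interval $I\subseteq[-1,1]$ of length $l$ has $|\int_I2s\,ds|\le l(2-l)$. A constant thrust on $I$ therefore contributes at most

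$$
f(l)=\sqrt{l^2|m|^2+l^2(2-l)^2|n|^2}.
$$

This function is strictly increasing on $[0,1]$. Let the thrusts have lengths $l\ge l'$, and set $L=\max\{l,1\}$ and $L'=2-L$. Then $l'\le L'\le1$, so $J\le f(L)+f(L')$, strictly if $l+l'<2$. By the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\bigl(f(L)+f(L')\bigr)^2&\le2\bigl[L(|m|^2+L'^2|n|^2)+L'(|m|^2+L^2|n|^2)\bigr]\\
&=4\bigl(|m|^2+LL'|n|^2\bigr)\le4. \qquad ∎
\end{aligned}
$$

Now let $h=\gamma/4$. Let $U^*$ equal $x$ on $[-1,-h)$, $y$ on $[-h,h]$, and $z$ on $(h,1]$. Direct integration gives

$$
J(U^*)=2+\gamma h-2h^2|n|^2\ge2+\gamma^2/8. \tag{9}
$$

Both constructions below apply the input $U^*(t/\varepsilon-1)$ for $0\le t\le2\varepsilon$.

### B. Zero final velocity

Choose $v_0$ so that this input ends at rest. The speed never exceeds $2\varepsilon$, so for small $\varepsilon$ the result is a $K$-path.

Suppose a two-thrust path joins the same states in time at most $2\varepsilon$. Extend it to time $2\varepsilon$ by waiting at the goal. The end states and the duration determine $\int u\,dt$ and $\int tu\,dt$, so the two rescaled inputs have the same value of $J$. This contradicts Lemma 7 and (9). Hence $T_2>2\varepsilon\ge T_K$.

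### C. Non-zero final velocity

Fix a nonzero $v_0$ in the interior of $K$ with $v_0\perp n$. Apply the same input, and let $(p_G,v_G)$ be the state it reaches. For small $\varepsilon$ this is a $K$-path with $p_G\ne p_0$, so $0<T_K\le2\varepsilon$.

Suppose a two-thrust path joins these states in time $T\le|v_0|$. The acceleration bound gives

$$
|p_G-p_0-Tv_0|\le T^2/2,\qquad |p_G-p_0-2\varepsilon v_0|\le2\varepsilon^2.
$$

Thus $|T-2\varepsilon|\,|v_0|\le T^2/2+2\varepsilon^2$. Since $T\le|v_0|$, this first gives $T=O(\varepsilon)$ and then

$$
T=2\varepsilon+O(\varepsilon^2). \tag{10}
$$

The implied constants depend only on $|v_0|$.

Put $q_\varepsilon(t)=q(t/\varepsilon-1)$. Integration by parts and $n\cdot v_0=0$ give

$$
\int_0^Tq_\varepsilon\cdot u\,dt=q_\varepsilon(T)\cdot(v_G-v_0)-\frac2\varepsilon\,n\cdot(p_G-p_0).
$$

The same identity holds for the $K$-path, with $2\varepsilon$ in place of $T$. Since $|v_G-v_0|\le2\varepsilon$, the two right sides differ by at most $4|T-2\varepsilon|$. By (9) and (10), the two-thrust input satisfies

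$$
\int_0^Tq_\varepsilon\cdot u\,dt\ge(2+\gamma^2/8)\,\varepsilon-O(\varepsilon^2).
$$

On the other hand, Lemma 7 bounds the integral over $[0,\min\{T,2\varepsilon\}]$ by $2\varepsilon$. Any remaining interval has length $O(\varepsilon^2)$, and $q_\varepsilon$ is bounded there. The whole integral is therefore at most $2\varepsilon+O(\varepsilon^2)$.

These bounds conflict for small $\varepsilon$. Hence $T_2\ge|v_0|$, which proves Theorem 3. ∎

## V. Examples and Analysis

### A. Boxes, $L_p$ balls and polytopes

We prove the parts of Corollary 4 in order.

1. An inscribed box $\prod_j[-\alpha_j,\alpha_j]$ is box-like. A larger $K$ contains a point $y$ with, say, $y_j>\alpha_j$. Take $x,z$ to be opposite vertices of the facet on which the $j$th coordinate is $\alpha_j$. Then $\Delta(x,y,z)=2\alpha_j(\alpha_j-y_j)<0$, and Theorem 3 applies.

2. The isometry $x\mapsto2^{-d/2}(\sigma\cdot x)_{\sigma\in\{\pm1\}^d}$ shows that the $L_1$ ball is box-like. For $1<p\le2$, take two coordinate vectors $x,z$ and $y=2^{-1/p}(x+z)$. Then $\Delta=1-2^{1-1/p}<0$. For $2<p<\infty$ the largest $L_p$ ball strictly contains the inscribed cube, and for $p=\infty$ it equals that cube.

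3. An inscribed triangle with the origin in its interior is acute. Its squared side lengths can therefore be written as $A+A'$, $A+A''$ and $A'+A''$ with $A,A',A''>0$. Its vertices are congruent to three vertices of a box with edges $\sqrt A,\sqrt{A'},\sqrt{A''}$. Rectangles are covered by part 1. Every other convex polygon has an obtuse interior angle, by the angle sum.

4. The first claim follows from (1) and Theorems 2 and 3, and the planar claim is part 3. Let $d=3$, and let $K=-K$ have no obtuse angle. By [7], $K$ is a box or has six vertices $\pm x_1,\pm x_2,\pm x_3$. In the second case, for $\sigma\in\{\pm1\}^3$ put
$$
\pi_\sigma=\tfrac18\Bigl(1+\sum_{i<j}\sigma_i\sigma_j\,x_i\cdot x_j\Bigr)=\tfrac18\Delta(\sigma_1x_1,-\sigma_2x_2,\sigma_3x_3)\ge0.
$$
The map $\pm x_i\mapsto\pm(\sqrt{\pi_\sigma}\,\sigma_i)_\sigma$ preserves inner products, so $K$ is box-like.

5. By [7], the vertices of such a polytope determine an obtuse angle. ∎

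### B. Velocity and acceleration boxes of different shapes

We prove Theorem 5. The case $a=b$ is Theorem 1. Suppose $a\ne b$, and define

$$
G(x)=|x|\,(b\cdot x)-\sum_j b_jx_j^2/a_j.
$$

Then $G(a)=0$ and $\nabla G(a)=(a\cdot b)a-b\ne0$. So $G(x)>0$ for some $x$ with positive entries. By homogeneity we may take $0<x_j\le b_j$.

Let $v_0=v_G=b-x$, and let $T$ be large. On each axis, accelerate at rate $a_j$ to velocity $b_j$, hold that velocity, and decelerate at rate $a_j$ to finish at time $T$. The displacement is $Tb-\ell$, where $\ell_j=x_j^2/a_j$.

Suppose that, for arbitrarily large $T$, a two-thrust path joins the same states in time $T'\le T$. Its velocity moves along a segment from $v_0$ to some $w\in B$ and back. Moreover,

$$
0\le\int_0^{T'}(1-b\cdot v)\,dt=T'-T+b\cdot\ell\le b\cdot\ell. \tag{11}
$$

Thus $T'\to\infty$. The integrand is at least $\min\{b\cdot x,\,1-b\cdot w\}$, so $b\cdot w\to1$ and hence $w\to b$.

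Each thrust lasts at least $|w-v_0|$, and the integrand has mean at least $(b\cdot x)/2$ during it. So (11) gives $b\cdot\ell\ge|w-v_0|\,(b\cdot x)$. In the limit this says $G(x)\le0$, a contradiction. ∎

### C. Dividing thrust among the axes

In the thrust decomposition problem of [4, Eq. (7)], each coordinate of the thrust takes two values and switches at its own time, subject to a Euclidean bound. The thrust vectors used are then vertices of a box, and they lie in $B$. By (1), they satisfy the hypothesis of Theorem 2, even if the unused vertices of that box lie outside $B$.

Constant gravity can be removed by passing to a freely falling frame. Hence, without drag or velocity bounds, **requiring all axes to switch at the same instant costs no time** in that problem.

### D. When the $L_2$ and $L_\infty$ times agree

Section V of [1] also states that the two times agree only for paths along a slope of $\pm1$. There are other ties.

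Apply $x=(1,1)/\sqrt2$ and then $z=(1,-1)/\sqrt2$, each for a small time $\varepsilon$, starting with velocity $-\varepsilon(x+z)$. This curved path ends at rest and is admissible for both planners. Its rescaled input has $J=2$. Lemma 7 holds for any unit vectors $x,z$, and its strict case, with the waiting argument of Section IV-B, excludes every faster two-thrust path. Theorem 1 then gives $2\varepsilon=T_2\le T_K\le2\varepsilon$.

## VI. Conclusion

Two constant thrusts under Euclidean bounds reproduce the end states and duration of every path allowed by the inscribed $L_\infty$ bounds, in every dimension. Enlarging that box to any larger convex subset of the ball makes the worst-case time ratio unbounded.

For inscribed polytopes, the classification is complete in the plane, for centrally symmetric polytopes in three dimensions, and in all dimensions without velocity bounds. This paper does not settle the remaining case: polytopes in dimension at least three, with velocity bounds, that have no obtuse angle but are not box-like.
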